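\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{A necessary and sufficient condition for continuous mean field
equilibria in a pedestrian tourists' flow model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Visitors of a historic city adapt their itinerary and their pace to the crowd.
We study the mean field game model of Bagagiolo, Faggian, Maggistro and Pesenti,
where congestion depends on the masses of tourists who have seen the same
attractions. We introduce a ``no stampede'' condition on a continuous congestion
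cost, strictly weaker than monotonicity. Under this condition, on every finite
network, with any number of attractions, bounded arrival flows and Lipschitz
tolls, equilibria exist and are all continuous before the final time. They are
Lipschitz if the cost is locally Lipschitz or separable. The condition is also
necessary for a continuous equilibrium to exist for all data: on the original
circle with two attractions if time-dependent tolls are admitted, and in general
if classes of tourists with prescribed routes are admitted. An example without
tolls shows that the existence theorem previously stated for all Lipschitz costs
is false. Finally, for affine costs, we prove that the worst-case problem of an
external controller has a solution if the slopes are positive, and may have none
if they vanish.
\end{abstract}

\section{Introduction}

A city that manages its visitors needs to know whether they will reach a monument
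at a bounded rate or all at once. In this paper we study this question in the
mean field game of \citet{BFMP}, which builds on \citet{BP}.

The city is a finite connected metric graph with a station $S$ and attractions
$P_1,\dots,P_n$, all distinct. Tourists arrive at $S$ at rate $g(t)$,
$t\in[0,T]$. Each of them chooses a velocity $u$ and carries a label
$w\in\{0,1\}^n$, whose component $w_i$ switches from $1$ to $0$ at the first visit
to $P_i$. Let $\rho^w(s)$ be the mass of tourists with label $w$ at time $s$, and
$\rho=(\rho^w)_w$. A tourist who arrives at time $t$ and follows the path
$\theta(\cdot)$ pays
\begin{equation}\label{eq:cost}
\int_t^T\Big(\frac{u(s)^2}{2}+F^{w(s)}(\rho(s))+\beta^{w(s)}(s)\Big)ds
+\sum_{i=1}^n c_iw_i(T)+c_S\mathbf 1_{\{\theta(T)\ne S\}}.
\end{equation}
Here $F$ is the congestion cost, $\beta$ is a toll, and $c_i,c_S>0$. An
equilibrium is a $\rho$ that is reproduced when all tourists minimize
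\eqref{eq:cost}. We call $F$ \emph{separable} if each $F^w$ depends on $\rho^w$
only.

In \citet{BFMP} the city is a circle, $n=2$ and $\beta=0$. The main result,
Theorem~2 there, states that a Lipschitz equilibrium exists if $g$ is Lipschitz
and $F$ is separable, nonnegative and Lipschitz. Remark~3 there extends the claim
to nonseparable costs. The statement needs a further hypothesis: in
Example~\ref{ex} below all its assumptions hold and no equilibrium is continuous.

Our first goal is to find the exact hypothesis. Call \emph{stampede} a
simultaneous switch by a positive mass of tourists which makes every one of the
switches involved strictly more attractive (Definition~\ref{def:NS}). For
continuous $F$, Theorem~\ref{th:main} gives the following.
\begin{itemize}
\item If $F$ has no stampede, $g$ is bounded and $\beta$ is Lipschitz, then in
every city equilibria exist and \emph{all} of them are continuous on $[0,T[$. They
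are Lipschitz if $F$ is locally Lipschitz or separable. In the separable case no
modulus of continuity is required of $F$.
\item If $n=2$ and $F$ has a stampede, there is a circular city, with Lipschitz $g$
and $\beta$, in which \emph{no} equilibrium is continuous. For any $n$ the same
failure occurs without tolls, once classes of tourists with prescribed routes are
admitted.
\end{itemize}
For separable costs the condition reduces to the copositivity of an explicit
quadratic form. It holds for all nondecreasing costs, and also for some costs that
decrease on part of the labels.

Our second goal concerns an external controller who chooses affine costs.
\citet[Remark~7]{BFMP} leave open whether the worst-case version of this problem
has a solution. Theorem~\ref{th:opt} shows that it does for positive slopes, and
that it need not for zero slopes.

Mean field games were introduced by \citet{LL} and \citet{HMC}. Among the
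successors of the tourists' model, \citet{BMP} obtain Lipschitz equilibria on
acyclic networks after replacing the true outflows by estimates with a fixed
traversal time, and \citet{AMP} describe the masses by a balance differential
equation. \citet{BM} treat any number of targets in a pure switching model, and
obtain equilibria in $L^2$ under assumptions on the optimal switching times.
Equilibria defined as measures on strategies go back to \citet{MC}. They were
constructed for deterministic games by \citet{CC} and \citet{MS}, and on networks
by \citet{AMMT}, where Dirac masses may form. We borrow this formulation and its
fixed point argument, and claim no novelty for the existence of possibly
discontinuous equilibria. To our knowledge, none of these works determines the
costs for which the flows through the nodes are atomless or bounded.

Simultaneous moves are familiar in games of timing \citep{Nutz,CDL} and of
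departure time choice \citep{BH}. Our condition is a nonlinear form of the
semimonotonicity of complementarity theory \citep{Eaves,CPS}. Its role is
analogous to that of strictly semimonotone, or completely-$\mathcal S$, matrices
for reflected paths in an orthant \citep{BEK,TW}, although our agents anticipate
the future and we use no result of that theory.

\section{Preliminary results}

Let $W$ be a finite set of labels and $E$ a set of $N\ge1$ \emph{switches}
$e=(w,w')$, $w\neq w'$, such that every label occurs in some switch. Cycles are
allowed. Throughout, $F:\R_+^W\to\R^W$ is continuous. The symbol $|\cdot|$ denotes
the $\ell^1$ norm of a vector or the length of an interval.

A \emph{route} $r$ consists of labels $v_0,\dots,v_k$ with $(v_{j-1},v_j)\in E$, of
lengths $\ell_0,\dots,\ell_{k-1}>0$ and $\ell_k\ge0$, and of a penalty $c_r\ge0$.
It is \emph{idle} if $k=0$ and $\ell_0=0$. A \emph{scenario} consists of
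\begin{itemize}
\item[(H1)] a horizon $T>0$ and a Lipschitz toll $\beta:[0,T]\to\R^W$;
\item[(H2)] finitely many classes $i$ of tourists, each with an arrival flow
$0\le g_i\in L^\infty(0,T)$ and a finite set of routes, one of which is idle.
\end{itemize}
Routes of different classes are regarded as distinct. We set
\[
G=\Big\|\sum_ig_i\Big\|_\infty,\qquad K=\sum_i\int_0^Tg_i\,dt,\qquad
\Delta_K=\{x\in\R^W_+:|x|\le K\},
\]
and fix $\Phi\ge\max_w(\max_{\Delta_K}|F^w|+\|\beta^w\|_\infty)$. Adding the same
constant to all the $F^w$, or to all the $\beta^w$, changes no decision, so their
signs are immaterial.

\subsection{Tours and value functions}

A \emph{tour} $\gamma=(r;t_0,\dots,t_k)$ is a route together with an arrival time
$t_0\ge 0$ and switching times $t_0\le t_1\le\dots\le t_k\le t_{k+1}:=T$. Its $j$-th
\emph{leg} is the time interval $[t_j,t_{j+1}[$. For measurable
$\phi:[0,T[\,\to[-\Phi,\Phi]^W$ its cost is
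\begin{equation}\label{eq:J}
J_\phi(\gamma)=c_r+\sum_{j=0}^k\Big(\frac{\ell_j^2}{2(t_{j+1}-t_j)}
+\int_{t_j}^{t_{j+1}}\phi^{v_j}(s)\,ds\Big),
\end{equation}
where $0/0=0$ and $\ell^2/0=+\infty$ for $\ell>0$. The value $V_i^\phi(t)$ is the
infimum of $J_\phi$ over the tours of class $i$ with $t_0=t$. A tour that attains it
is \emph{optimal}.

\begin{remark}\label{rem:city}
Every city is a scenario with one class. Here $W=\{0,1\}^n$, and a switch turns one
$1$ into $0$. A route lists the attractions visited, in order, and says whether the
tourist returns to $S$. Each length is that of a shortest path to the next site
which meets no other unvisited attraction. The route is discarded if there is no
such path, and $\ell_k=0$ if the tourist does not walk back. By Jensen's
inequality, \eqref{eq:J} with $\phi=F(\rho)+\beta$ is the least value of
\eqref{eq:cost} for the given route and times. This is the reduction of
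\citet[Section~2.1]{BFMP}; as in the formulas there, a visit at time $T$ counts. A
\emph{circular scenario} is one that comes from a circle with two attractions and a
Lipschitz flow $g$.
\end{remark}

Let $\underline\ell$ and $\overline\ell$ be positive lower and upper bounds for the
nonzero lengths. Fix $h>0$ with $\underline\ell^2/(2h)>\max_rc_r+2T\Phi$. Let
$\Gamma$ be the compact set of tours in which every leg with $\ell_j>0$ lasts at
least $h$.

\begin{lemma}\label{lem:compact}
For every class and arrival time there is an optimal tour. The optimal tours form a
compact subset of $\Gamma$.
\end{lemma}

\begin{proof}
A tour outside $\Gamma$ costs more than the idle one, and $J_\phi$ is continuous on
$\Gamma$. A finite cost varies continuously when $t_0$ alone is moved, so
$V_i^\phi$ is upper semicontinuous. Hence the condition
$J_\phi(\gamma)\le V_i^\phi(t_0)$ is closed in $\Gamma$.
\end{proof}

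Items (i) and (ii) below are versions of observations in
\citet[Appendix~A]{BFMP}. Item (iii) makes them quantitative. We write
$H_j(y)=\ell_j^2/(2y^2)$.

\begin{lemma}\label{lem:tours}
Let $\phi$ be right-continuous with left limits. Let $(r;t_0,\dots,t_k)$ and
$(r;t'_0,\dots,t'_k)$ be optimal, let $1\le j\le k$, and put
$d=\phi^{v_{j-1}}-\phi^{v_j}$.
\begin{itemize}
\item[(i)] If $t_j<T$, then
$d(t_j-)\le H_{j-1}(t_j-t_{j-1})-H_j(t_{j+1}-t_j)\le d(t_j)$.
\item[(ii)] If $t_{j-1}<t'_{j-1}$, then $t_j\le t'_j$.
\item[(iii)] If $t_j\le t_j'<T$, then
$t'_{j-1}-t_{j-1}\le C_0\big(t'_j-t_j+(d(t'_j)-d(t_j-))^+\big)$, where $C_0$ depends
only on $T,h,\underline\ell,\overline\ell$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $t_{j-1}<t_j<t_{j+1}$. The left derivative of \eqref{eq:J} in $t_j$ is
nonpositive and the right derivative is nonnegative.

(ii) Otherwise $t_{j-1}<t'_{j-1}<t'_j<t_j$. Exchange the times of index at least $j$
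between the two tours. The sum of the integral terms is unchanged. The durations
$t'_j-t'_{j-1}$ and $t_j-t_{j-1}$ are replaced by two numbers strictly between them
with the same sum. Since $1/y$ is strictly convex, the total cost decreases, a
contradiction.

(iii) Put $\delta=t_j'-t_j$. We may assume $t_{j+1}\le t'_{j+1}$. This is trivial if
$j=k$, and follows from (ii) if $\delta>0$. If $\delta=0$, both tours continue
optimally from the same time, so the second may be given the continuation of the
first. Thus $t'_{j+1}-t'_j\ge t_{j+1}-t_j-\delta$, and
\[
H_j(t'_{j+1}-t'_j)-H_j(t_{j+1}-t_j)\le\overline\ell^2h^{-3}\delta .
\]
Let $y=t_j-t_{j-1}$ and $y'=t'_j-t'_{j-1}$. If $y>y'$, then (i) gives
\[
\underline\ell^2T^{-3}(y-y')\le H_{j-1}(y')-H_{j-1}(y)
\le d(t'_j)-d(t_j-)+\overline\ell^2h^{-3}\delta .
\]
Since $t'_{j-1}-t_{j-1}=\delta+y-y'$, the claim follows in all cases.
\end{proof}

\subsection{Masses and flows of tourists}

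Let $\mathcal P$ be the set of nonnegative measures $\eta$ on $\Gamma$ under which
the arrival times of each class $i$ have distribution $g_i\,dt$. For $s<T$, the mass
$\rho_\eta^w(s)$ is the measure of the tours such that $t_j\le s<t_{j+1}$ and
$v_j=w$ for some $j$.

\begin{definition}
An \emph{equilibrium} is a function $\rho=\rho_\eta$, $\eta\in\mathcal P$, such that
$\eta$-almost every tour is optimal for $\phi=F(\rho)+\beta$. Continuity and
Lipschitz continuity of $\rho$ always refer to $[0,T[$.
\end{definition}

By Lemma~\ref{lem:compact}, the restriction to $\Gamma$ loses no equilibrium, and
every tour in the support of $\eta$ is optimal.

Let $\mu_{r,j}$ be the distribution of $t_j$ under the restriction of $\eta$ to
route $r$. The \emph{flow} $\mu_e$ is the sum of the $\mu_{r,j}$ with $j\geq 1$ and
$(v_{j-1},v_j)=e$. For $q\in\R^E$ and $e=(w,w')$ set
\[
(Aq)_w=\sum_{e'\text{ enters }w}q_{e'}-\sum_{e'\text{ leaves }w}q_{e'},\qquad
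D_e=F^w-F^{w'} .
\]
Thus $D_e$ is the congestion cost saved per unit time by the switch $e$, and
\begin{equation}\label{eq:dual}
\sum_eq_eD_e(x)=-\langle F(x),Aq\rangle .
\end{equation}
We call $q\in\R_+^E$ \emph{feasible} for $x\in\R_+^W$ if
$\sum_{e\text{ leaves }w}q_e\le x_w$ for all $w$. In that case $x+Aq\geq0$ and
$|x+Aq|=|x|$.

Each $\rho^w$ is a signed sum of distribution functions of the $\mu_{r,j}$, so it is
right-continuous with left limits. If $I=[s,s']\subset\,]0,T[$ with $0\le|I|<h$, and
$q_e=\mu_e(I)$, then
\begin{equation}\label{eq:balance}
q\text{ is feasible for }\rho(s-),\qquad |\rho(s')-\rho(s-)-Aq|\le G|I| .
\end{equation}
Indeed, a tour that switches during $I$ does so only once, and it acquired its
previous label before time $s$. The only other change of $\rho$ comes from new
arrivals.

\begin{remark}
For a city, an equilibrium in the sense of \citet{BFMP} is a Lipschitz $\rho$
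generated by splitting the flows among the optimal controls. Composing these
splittings gives a measure on optimal tours, hence an equilibrium in our sense.
Conversely, fix the current site, the label and the next attraction. The exchange
argument of Lemma~\ref{lem:tours}(ii) shows that the optimal time of the next visit
is monotone in the current time. It is therefore unique outside a countable set of
times. So an equilibrium whose flows have no atoms in $[0,T[$ is described by split
fractions, namely the densities of the outgoing flows with respect to the incoming
one.
\end{remark}

The next lemma is standard, and is proved in Appendix~\ref{app:fix}.

\begin{lemma}\label{lem:exist}
Every scenario has an equilibrium. Moreover, fix $T$ and the classes, let
$F_n\to F$ uniformly on $\Delta_K$ and $\beta_n\to\beta$ uniformly, and let $\rho_n$
be an equilibrium for $(F_n,\beta_n)$. Then a subsequence of $\rho_n$ converges in
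$L^1$ to an equilibrium for $(F,\beta)$.
\end{lemma}

Given an equilibrium, let $Z_{r,j}$ be the set of values of $t_j$ over all optimal
tours on route $r$. It is compact and carries $\mu_{r,j}$.

\begin{lemma}\label{lem:back}
Let $j\ge1$, $e=(v_{j-1},v_j)$, and $I=[s,s']$ with $s\le s'<T$ both in $Z_{r,j}$.
There is an interval $I'\subset[0,s'-h]$ such that
\[
\mu_{r,j}(I)\le\mu_{r,j-1}(I'),\qquad
|I'|\le C_1\Big(|I|+\big(D_e(\rho(s'))-D_e(\rho(s-))\big)^+\Big).
\]
The constant $C_1\ge1$ depends only on $C_0$ and on the Lipschitz constant of
$\beta$.
\end{lemma}

\begin{proof}
Consider the optimal tours on $r$. Let the left end of $I'$ be the least $t_{j-1}$
among those with $t_j=s$. Let the right end be the greatest $t_{j-1}$ among those
with $t_j=s'$. By Lemma~\ref{lem:tours}(ii), $t_j\in I$ implies $t_{j-1}\in I'$. The
bound on $|I'|$ follows from Lemma~\ref{lem:tours}(iii).
\end{proof}

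\section{Existence of continuous and Lipschitz equilibria}

We first show that Lipschitz continuity of the data is not enough.

\begin{example}\label{ex}
On the circle of length $2\pi$, put $P_1$ and $P_2$ at distance $1$ from $S$, on
opposite sides. Let $T=4$, $c_1=c_2=c_S=10$ and $\beta=0$. Let $g\ge0$ be any
Lipschitz function of integral $1$ supported in $[0,1/3]$, and
\[
F^{1,1}=2-\rho^{1,1},\qquad F^{0,1}=F^{1,0}=F^{0,0}=1 .
\]
We claim that no equilibrium is continuous.

Subtract $1$ from all the costs $F^w$. The complete tour at constant speed costs at
most $24/11+4<10$, so every tourist sees both attractions and returns. After a
first visit at time $\tau$, the remaining distance $3$ is covered at constant speed.
If $\rho$ is continuous, Lemma~\ref{lem:tours}(i) gives, for arrival time
$t\le1/3$,
\begin{equation}\label{eq:ex}
\frac1{2(\tau-t)^2}-\frac9{2(4-\tau)^2}=1-\rho^{1,1}(\tau).
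\end{equation}
The left side exceeds $1$ if $\tau\le1/2$, so all visits take place after the last
arrival. At the earliest first visit, continuity gives $\rho^{1,1}(\tau)=1$, whence
$\tau=1+3t/4\ge1$. At the latest first visit we thus have $\tau\ge1$ and
$\rho^{1,1}(\tau)=0$. There the right side of \eqref{eq:ex} is $1$, while the left
side is at most $9/8-1/2$, a contradiction.
\end{example}

These data satisfy all the hypotheses of \citet[Theorem~2]{BFMP}. The step that
fails is Remark~2 there, which deduces bounded flows from bounded speeds. A bound on
the speeds does not keep tourists who left at different times from arriving
together. We now identify, in four steps, the costs for which this cannot happen.

\medskip
\noindent\emph{Step 1: Stampedes.}

\begin{definition}\label{def:NS}
A \emph{stampede} for $F$ is a pair $(x,q)$, with $q\ne0$ feasible for $x$, such
that
\[
D_e(x+Aq)>D_e(x)\qquad\text{for every $e$ with }q_e>0 .
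\]
We say that $F$ satisfies (NS) if it has no stampede.
\end{definition}

By \eqref{eq:dual}, the Lasry--Lions condition $\langle F(x')-F(x),x'-x\rangle\ge0$
implies (NS). For separable costs there is an explicit criterion.

\begin{lemma}\label{lem:sep}
Let $F$ be separable and
$\alpha_w=\inf_{0\le y<y'}\frac{F^w(y')-F^w(y)}{y'-y}$. Then \emph{(NS)} holds if
and only if all the $\alpha_w$ are finite and
\begin{equation}\label{eq:copos}
Q(p):=\sum_w\alpha_w(Ap)_w^2\ge0\qquad\text{for all }p\in\R_+^E .
\end{equation}
\end{lemma}

\begin{proof}
If the $\alpha_w$ are finite, \eqref{eq:dual} gives
$\sum_eq_e(D_e(x+Aq)-D_e(x))\le-Q(q)$. So \eqref{eq:copos} implies (NS).

For the converse, fix $p\in\R_+^E\setminus\{0\}$, $\xi=Ap$, and real numbers
$\alpha'_w>\alpha_w$. For each $w$ choose $0<a<b$ such that the difference quotient
of $F^w$ on $[a,b]$ is less than $\alpha'_w$. As $z\to0$, the mean of
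$(F^w(y+z)-F^w(y))/z$ over $y\in[a,b]$ tends to that quotient. Hence, for small
$\eps>0$, there are $x_w\in[a,b]$ and real $k_w\in[\alpha_w,\alpha'_w]$ with
$F^w(x_w+\eps\xi_w)-F^w(x_w)=\eps k_w\xi_w$; this is trivial if $\xi_w=0$. For small
$\eps$ the vector $q=\eps p$ is feasible for $x$, and
\begin{equation}\label{eq:k}
D_e(x+Aq)-D_e(x)=\eps(k_w\xi_w-k_{w'}\xi_{w'}),\qquad e=(w,w').
\end{equation}
Suppose that $\alpha$ equals $-\infty$ at an end of some $e=(w,w')$. Let $p$ be the
unit vector of $e$, and take $\alpha'_w+\alpha'_{w'}<0$. Then \eqref{eq:k} gives a
stampede. Suppose instead that $\alpha$ is finite and \eqref{eq:copos} fails, and let
$p$ minimize $Q$ on $\{p\ge0:|p|=1\}$. The Lagrange conditions give
$\alpha_{w'}\xi_{w'}-\alpha_w\xi_w=Q(p)<0$ whenever $p_e>0$. For $\alpha'$ close to
$\alpha$, \eqref{eq:k} again gives a stampede.
\end{proof}

\begin{remark}
For two attractions take $\alpha_{1,1}=\alpha_{0,0}=1$ and
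$\alpha_{0,1}=\alpha_{1,0}=-\kappa<0$. For $\xi=Ap$ with $p\geq0$ we have
$\xi_{0,1}^2+\xi_{1,0}^2\le\sum_ep_e^2\le\xi_{1,1}^2+\xi_{0,0}^2$, with equality if
$p$ has one nonzero entry. So (NS) holds exactly when $\kappa\le1$, whereas the
Lasry--Lions condition fails for every $\kappa>0$.
\end{remark}

\medskip
\noindent\emph{Step 2: A finite-dimensional estimate.}
Lemma~\ref{lem:back} bounds a flow by an increment of $D_e$, which in turn depends on
the flows. The next lemma closes this loop with no smallness assumption.

\begin{lemma}\label{lem:alg}
Let $F$ satisfy \emph{(NS)} and be locally Lipschitz or separable. For every
$\Lambda>0$ there is $C(\Lambda)\ge1$ with the following property. If
$x,x'\in\Delta_K$, $q$ is feasible for $x$, $\delta>0$ and
\begin{equation}\label{eq:alg}
|x'-x-Aq|\le\delta,\qquad q_e\le\delta+\Lambda\big(D_e(x')-D_e(x)\big)^+\quad(e\in E),
\end{equation}
then $|q|\le C(\Lambda)\delta$. If all the $D_e$ are $L$-Lipschitz on $\Delta_K$, one
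can take $C(\Lambda)=(2+2\Lambda L)^N$. If $F$ is separable and nondecreasing, one
can take $C(\Lambda)=N^2$.
\end{lemma}

\begin{proof}
(1) \emph{Lipschitz costs.} Number the switches so that $q_1\le\dots\le q_N$, and
put $\sigma_i=q_1+\dots+q_i$, $\sigma_0=0$. If $q_i>0$, let $\tilde q$ be $q$ with
its first $i-1$ entries set to zero. It is nonzero and feasible for $x$. By (NS)
there is $e\ge i$ with $D_e(x+A\tilde q)\le D_e(x)$. Since
$|x'-x-A\tilde q|\le\delta+2\sigma_{i-1}$, we get
\[
q_i\le q_e\le\delta+\Lambda L(\delta+2\sigma_{i-1}).
\]
Thus $\sigma_i+\delta\le(2+2\Lambda L)(\sigma_{i-1}+\delta)$ for every $i$, which
gives the claim.

(2) \emph{Separable costs.} If the claim fails, there are $x^n,x'^n,q^n,\delta_n$ as
in the statement with $\delta_n/|q^n|\to0$ and $q^n/|q^n|\to p$. Then $|p|=1$ and
$(x'^n-x^n)/|q^n|\to\xi:=Ap$. Applying \eqref{eq:alg} to the switches with $p_e>0$,
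\[
\liminf_n\frac1{|q^n|}\sum_ep_e\big(D_e(x'^n)-D_e(x^n)\big)\ge
\frac1\Lambda\sum_ep_e^2>0 .
\]
If $\xi_w\ne0$, then $x'^n_w-x^n_w$ has the sign of $\xi_w$ for large $n$. Hence, for
large $n$ and all $w$,
\[
\xi_w\big(F^w(x'^n_w)-F^w(x^n_w)\big)\ge\alpha_w\xi_w(x'^n_w-x^n_w).
\]
By \eqref{eq:dual}, the lower limit above is at most $-Q(p)$. This contradicts
Lemma~\ref{lem:sep}.

(3) \emph{Nondecreasing separable costs.} Put $z_v=F^v(x'_v)-F^v(x_v)$. A switch
$e=(w,w')$ with $z_w\le z_{w'}$ has $q_e\le\delta$. Let now $z_w>z_{w'}$. If
$z_w>0$, then $e$ leaves the set $U=\{v:z_v\ge z_w\}$, on which $x'>x$. The switches
entering $U$, at most $N-1$ in number, carry at most $\delta$ each. Summing the
components of $x'-x-Aq$ over $U$ gives $q_e\le N\delta$. If $z_w\le0$, then $e$
enters $U=\{v:z_v\le z_{w'}\}$, on which $x'<x$. The switches leaving $U$ carry at
most $\delta$ each, and again $q_e\le N\delta$.
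\end{proof}

\medskip
\noindent\emph{Step 3: Bounds on the flows.}

\begin{lemma}\label{lem:flows}
Assume \emph{(NS)}. At every equilibrium, the flows have no atoms in $[0,T[$. If $F$
is also locally Lipschitz or separable, then $\sum_e\mu_e\le M\,ds$ on $[0,T[$, with
$M$ independent of the equilibrium.
\end{lemma}

\begin{proof}
We may assume $G>0$. Put $\Omega_m=[0,\min\{mh,T\}[$. We argue twice by induction on
$m$, starting from the empty set $\Omega_0$. Recall that $\mu_{r,0}\le G\,ds$, and
that no switch occurs before time $h$.

(1) Suppose that no $\mu_{r,j}$ has an atom in $\Omega_m$. Let $0<s\in\Omega_{m+1}$
and $q_e=\mu_e(\{s\})$. By \eqref{eq:balance}, $q$ is feasible for $x=\rho(s-)$ and
$\rho(s)=x+Aq$. If $q_e>0$, one of the summands $\mu_{r,j}$ of $\mu_e$ has an atom at
$s$. The interval $I'\subset\Omega_m$ that Lemma~\ref{lem:back} attaches to $I=\{s\}$
then has positive measure for $\mu_{r,j-1}$. So $|I'|>0$, which forces
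$D_e(x+Aq)>D_e(x)$. By (NS), $q=0$. This proves the first claim, and the continuity
of $\rho$.

(2) Let $M_0=G$. Suppose that $\mu_{r,j}\le M_m\,ds$ on $\Omega_m$ for all $(r,j)$,
with $M_m\ge G$. Let $\nu$ be the number of pairs $(r,j)$, and put
\begin{equation}\label{eq:rec}
\Lambda=\nu C_1M_m,\qquad M_{m+1}=C(\Lambda)\Lambda .
\end{equation}
Lemma~\ref{lem:back} requires both ends of $I$ to lie in $Z_{r,j}$, and we need one
interval that serves all pairs at once. Let $\Pi(s)$ be the set of pairs $(r,j)$,
$j\ge1$, with $s\in Z_{r,j}$. The map $\Pi$ has finitely many level sets, and a subset
of $\R$ has at most countably many points isolated from the right. So all but
countably many $s\in\Omega_{m+1}\setminus\{0\}$ are limits of points $s'>s$ with
$\Pi(s')=\Pi(s)$.

Take such an $s'\in\Omega_{m+1}$ close to $s$, and put $I=[s,s']$, $q_e=\mu_e(I)$. For
$j\geq1$ and $(r,j)\notin\Pi(s)$ we have $\mu_{r,j}(I)=0$, because $Z_{r,j}$ is closed.
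To the pairs in $\Pi(s)$ we apply Lemma~\ref{lem:back}, where $I'\subset\Omega_m$. This
gives
\[
q_e\le\Lambda|I|+\Lambda\big(D_e(\rho(s'))-D_e(\rho(s))\big)^+ .
\]
By \eqref{eq:balance} and Lemma~\ref{lem:alg} with $\delta=\Lambda|I|$, we obtain
$|q|\le M_{m+1}|I|$.

Thus the continuous function $f(s)=\sum_e\mu_e([0,s])-M_{m+1}s$ has nonpositive lower
right Dini derivative outside a countable subset of $\Omega_{m+1}$. Such a function is
nonincreasing \citep[Chapter~VI, \S7]{Saks}. This completes the induction, and we take
$M=M_{\lceil T/h\rceil}$.
\end{proof}

\medskip
\noindent\emph{Step 4: Scenarios with no continuous equilibrium.}
As in Example~\ref{ex}, we compare the first and the last tourist to switch.

\begin{lemma}\label{lem:nec}
Let $F$ have a stampede $(x,q)$.
\begin{itemize}
\item[(i)] Some scenario with $\beta=0$ and Lipschitz arrival flows has no continuous
equilibrium.
\item[(ii)] If $(W,E)$ is the switching graph of two attractions, some circular
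scenario has no continuous equilibrium.
\end{itemize}
\end{lemma}

\begin{proof}
We prove (i) here and (ii) in Appendix~\ref{app:circle}. Let $T=2$. For each $w$ take
a class of mass $x_w-\sum_{e\text{ leaves }w}q_e$ whose only route is idle, with label
$w$. For each $e=(w,w')$ with $q_e>0$ take a class of mass $q_e$ with two routes. The
first has labels $w,w'$, no penalty, and lengths $\ell_e,\ell'_e>0$ such that
$\ell_e^2-\ell_e'^2=2D_e(x)$. The second is idle, with a penalty so large that it is
never optimal for $t_0\le1/2$. All classes arrive with Lipschitz flows supported in
$[0,\eps]$. The number $h$ does not depend on $\eps$, and we take
$\eps<\min\{h,1/2\}$.

Suppose that for each such $\eps$ there is a continuous equilibrium. All switching
times lie in $[h,2-h]$. For $\tau$ in the support of $\mu_e$,
Lemma~\ref{lem:tours}(i) gives
\[
D_e(\rho(\tau))=y_e(\tau)+O(\eps),\qquad
y_e(\tau):=\frac{\ell_e^2}{2\tau^2}-\frac{\ell_e'^2}{2(2-\tau)^2}.
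\]
Each $y_e$ is strictly decreasing, and $y_e(1)=D_e(x)$. Let $\tau_-\le\tau_+$ be the
extreme points of the support of $\sum_e\mu_e$. By continuity $\rho(\tau_-)=x$, so
$\tau_-\to1$ as $\eps\to0$. Moreover $\rho(\tau_+)=x+Aq$. Hence, for some $e$ with
$q_e>0$,
\[
D_e(x+Aq)=y_e(\tau_+)+O(\eps)\le y_e(\tau_-)+O(\eps)=D_e(x)+o(1).
\]
For small $\eps$ this contradicts the definition of a stampede.
\end{proof}

\begin{theorem}\label{th:main}
Let $F:\R_+^W\to\R^W$ be continuous. The following are equivalent.
\begin{itemize}
\item[(a)] $F$ satisfies \emph{(NS)}.
\item[(b)] Every scenario has an equilibrium, and all its equilibria are continuous.
\item[(c)] Every scenario with $\beta=0$ and Lipschitz arrival flows has a continuous
equilibrium.
\end{itemize}
For the switching graph of two attractions, they are also equivalent to:
\begin{itemize}
\item[(d)] Every circular scenario, with any Lipschitz toll, has a continuous
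equilibrium.
\end{itemize}
If $F$ is locally Lipschitz or separable, ``continuous'' may be replaced by
``Lipschitz'' in (b), (c) and (d). If $F$ is separable and nondecreasing, every
equilibrium has Lipschitz constant at most $CG$, where $C$ depends only on $N$, $T$,
$\Phi$, the routes and the Lipschitz constant of $\beta$.
\end{theorem}

\begin{proof}
Assume (a). Equilibria exist by Lemma~\ref{lem:exist}. By Lemma~\ref{lem:flows} and
\eqref{eq:balance} they are continuous, and they are $(G+2M)$-Lipschitz if $F$ is
locally Lipschitz or separable. Clearly (b) implies (c) and (d), and each of these
implies (a) by Lemma~\ref{lem:nec}. A separable nondecreasing $F$ satisfies (NS), and
\eqref{eq:rec} with $C(\Lambda)=N^2$ gives $M=(N^2\nu C_1)^{\lceil T/h\rceil}G$.
\end{proof}

\begin{remark}
In \citet{BFMP} the separable costs are defined on $[0,K]$ only. Compute $\alpha_w$ on
that interval, and extend $F^w$ affinely with slope $\max\{\alpha_w,0\}$. Then
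Theorem~\ref{th:main} gives the Lipschitz equilibrium claimed there whenever
\eqref{eq:copos} holds. Note also that necessity refers to the whole family of
scenarios. A cost with a stampede may still have Lipschitz equilibria in a particular
one.
\end{remark}

\section{The optimization problem}

Fix $T$ and the classes. Following \citet[Section~4]{BFMP}, a controller chooses costs
$F^w(x)=\alpha_wx_w$ and constant tolls $\beta^w$, with $(\alpha,\beta)$ in a nonempty
compact set $\mathcal K\subset\R^W\times\R^W$. Let $\chi_{\alpha,\beta}$ be the set of
equilibria and $\overline\rho$ a Lipschitz target. The best-case and worst-case errors
are
\[
\mathcal E^-(\alpha,\beta)=\inf_{\rho\in\chi_{\alpha,\beta}}\|\rho-\overline\rho\|_\infty,
\qquad
\mathcal E^+(\alpha,\beta)=\sup_{\rho\in\chi_{\alpha,\beta}}\|\rho-\overline\rho\|_\infty .
\]
Uniqueness was suggested in that paper as a way to handle $\mathcal E^+$. We obtain it
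by the monotonicity argument of \citet{LL}. The Lipschitz bound then gives stability
in the uniform norm.

\begin{theorem}\label{th:opt}
\begin{itemize}
\item[(i)] If \eqref{eq:copos} holds throughout $\mathcal K$, then $\mathcal E^-$
attains its minimum, and the minimum is realized by a Lipschitz equilibrium.
\item[(ii)] If all the $\alpha_w$ are positive throughout $\mathcal K$, then
$\chi_{\alpha,\beta}$ has a single element $\rho_{\alpha,\beta}$, and on $\mathcal K$
\[
\|\rho_{\alpha,\beta}-\rho_{\tilde\alpha,\tilde\beta}\|_\infty\le
C\big(|\alpha-\tilde\alpha|+|\beta-\tilde\beta|\big)^{2/3}.
\]
In particular, $\mathcal E^+$ attains its minimum.
\item[(iii)] There are a circular city, a Lipschitz target and a compact set
$\mathcal K\subset\{\alpha=0\}$ for which $\mathcal E^+$ has no minimum.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:sep}, \eqref{eq:rec} and the constant $(2+2\Lambda L)^N$, the
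equilibria have a common Lipschitz constant $\tilde L$ over $\mathcal K$. Take a
minimizing sequence of triples $(\alpha,\beta,\rho)$, and apply Lemma~\ref{lem:exist}
and the Ascoli--Arzel\`a theorem.

(ii) Let $\rho,\tilde\rho$ be equilibria for two choices of the parameters, with
measures $\eta,\tilde\eta$ and running costs $\phi,\tilde\phi$. Optimality gives
$\int J_\phi\,d(\eta-\tilde\eta)\le0\le\int J_{\tilde\phi}\,d(\eta-\tilde\eta)$.
Subtracting, $\int_0^T\langle\phi-\tilde\phi,f\rangle\,ds\le0$ for $f=\rho-\tilde\rho$.
This reads
\[
\sum_w\alpha_w\|f^w\|_2^2\le
\sum_w\int_0^T\big((\tilde\alpha_w-\alpha_w)\tilde\rho^w+\tilde\beta^w-\beta^w\big)f^w\,ds .
\]
The $\alpha_w$ are bounded away from zero, so
$\|f\|_2\le C(|\alpha-\tilde\alpha|+|\beta-\tilde\beta|)$. Since $f(0)=0$, integrating
the derivative of $|f^w|^3$ gives $\|f^w\|_\infty^3\le6\tilde L\|f^w\|_2^2$. This proves
uniqueness and the estimate, and hence the continuity of $\mathcal E^+$.

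(iii) Take the city, horizon, penalties and flow of Example~\ref{ex}. Let $\alpha=0$,
$\beta^{1,1}=\beta^{0,1}=z\in[0,1]$ and $\beta^{1,0}=\beta^{0,0}=0$. As before, all
tourists make a complete tour. Let $\rho_z$ be the equilibrium in which all of them
visit $P_2$ first. They do so at the time $\tau_z(t)$ at which the left side of
\eqref{eq:ex} equals $z$. This time is continuous and strictly decreasing in $z$. So
$\rho_z\ne\rho_0$ for $z>0$, and $\rho_z\to\rho_0$ in $L^1$ as $z\to0$. The convergence
is uniform by the common Lipschitz bound.

For $z>0$, a tour that begins with $P_1$ costs more than its mirror image, so $\rho_z$
is the only equilibrium. For $z=0$, the mirror image of $\rho_0$ is a second one. With
$\overline\rho=\rho_0$, the error $\mathcal E^+$ is positive for every $z$ and has
infimum $0$.
\end{proof}

\section{Conclusions}

We have characterized the continuous congestion costs for which every scenario has a
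continuous equilibrium. For these costs all equilibria are continuous, and their flows
are bounded before the final time if the cost is locally Lipschitz or separable. The
bound also yields a solution of the controller's worst-case problem for affine costs
with positive slopes.

Two questions remain. For three or more attractions, our proof of necessity uses several
classes of tourists, and we do not know whether one class in a city suffices. Moreover,
our estimates rely on the speed being constant along each leg, so costs that depend on
the position would need a further argument.

\appendix

\section{Appendix: on the fixed point argument}\label{app:fix}

We prove Lemma~\ref{lem:exist}. The set $\mathcal P$ is convex and weak-star compact,
and it is nonempty because of the idle routes. If $\eta_n\to\eta$, the distribution
functions of the $\mu_{r,j}$ converge almost everywhere. So $\eta\mapsto\rho_\eta$ and
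$\eta\mapsto\phi_\eta:=F(\rho_\eta)+\beta$ are continuous with values in $L^1$. Put
\[
\Theta(\eta,\phi)=\int J_\phi\,d\eta-\sum_i\int_0^TV_i^\phi g_i\,dt\ \ge0 .
\]
It vanishes exactly when $\eta$-almost every tour is optimal for $\phi$. Both $J_\phi$
and $V_i^\phi$ change by at most $\|\phi-\tilde\phi\|_{L^1}$ when $\phi$ is replaced by
$\tilde\phi$. Hence $\Theta$ is jointly continuous.

The map $\eta\mapsto\{\eta'\in\mathcal P:\Theta(\eta',\phi_\eta)=0\}$ therefore has
closed graph and convex values. The values are nonempty: the compact set of optimal
tours of each class projects onto $[0,T]$, so it has a Borel section, along which we
push $g_i\,dt$ forward. A map with these properties on a compact convex subset of a
locally convex Hausdorff space has a fixed point \citep{Gl}. This fixed point gives an
equilibrium.

For the second claim, choose $\Phi$ and $h$ independent of $n$, extract a convergent
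subsequence $\eta_n\to\eta$, and pass to the limit in
$\Theta(\eta_n,F_n(\rho_n)+\beta_n)=0$. \qed

\section{Appendix: on the circular network}\label{app:circle}

We prove Lemma~\ref{lem:nec}(ii). All tourists now have the same routes, so the tolls
must steer them to the configuration $x$ and then schedule the switches $q$ for the same
moment. Write $\mathbf 1=(1,1)$, $m_1=(0,1)$, $m_2=(1,0)$, $\mathbf 0=(0,0)$, and
$q'_j=q_{(\mathbf 1,m_j)}$, $q''_j=q_{(m_j,\mathbf 0)}$.

Let $T=8$ and $c_1=c_2=c_S=1/100$. Put $P_1,P_2$ on opposite sides of $S$, at distances
$L_j=2^{-1/2}+d_j$, where $d_1=-d_2=1/100$. Walking back to $S$ costs at least
$L_2^2/16>c_S$, so nobody does it. A tourist who arrives at time $t$, visits $P_j$ at
time $s$ and visits the other attraction at time $\sigma$ has walking cost
\[
\kappa=\frac{L_j^2}{2(s-t)}+\frac1{\sigma-s}.
\]

\medskip
\noindent(1) \emph{A finite problem.} Restrict $s$ to $\mathcal T_1=\{1,3,4,5,6\}$ and
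$\sigma$ to $\mathcal T_2=\{2,5,7\}$, with $t<s<\sigma$. Minimize
$\kappa+a_j(s)+b_j(\sigma)$ over $(j,s,\sigma)$, where
\begin{gather*}
a_j(1)=2-d_j,\quad a_j(3)=\tfrac52-d_j,\quad a_j(4)=\tfrac{19}6,\quad a_j(5)=4,\quad
a_j(6)=\tfrac92,\\
b_j(2)=-2,\quad b_j(5)=0,\quad b_j(7)=\tfrac12-d_j .
\end{gather*}
For $s=1,3,4,5,6$ the unique best $\sigma$ is $2,5,7,7,7$ respectively. The resulting
cost is $L_j^2/(2(s-t))+s-d_j$.

Let $t=z-L_i$ with $z\in\{1,3,4,5\}$. The choice $s=z$ costs
\[
z+2^{-1/2}-\frac{L_i}2+\frac{(L_j-L_i)^2}{2L_i}.
\]
This is least only for $j=i$, and it is then below $z+1/2$. Any later $s$ costs more than
$z+0.99$. For $t=4.9$, the choice $s=5$ costs more than $7$, and $s=6$ costs less than
$7$. We obtain the choices in the following table, whose last column assigns a mass to
each of eight groups ($i=1,2$).
\[
\begin{array}{c|c|c}
\text{arrival time }t&(j,s,\sigma)&\text{mass}\\\hline
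1-L_1&(1,1,2)&x_{\mathbf 0}\\
3-L_i&(i,3,5)&q''_i\\
4-L_i&(i,4,7)&x_{m_i}-q''_i\\
5-L_i&(i,5,7)&q'_i\\
4.9&(1\text{ or }2,6,7)&x_{\mathbf 1}-q'_1-q'_2
\end{array}
\]
The masses are nonnegative because $q$ is feasible, and their sum is $K=|x|$. All the
optimal values are below $7$. There is an absolute constant $\vartheta\in\,]0,1]$ such
that every unlisted choice exceeds the optimal value by at least $\vartheta$.

\medskip
\noindent(2) \emph{Scaling.} For $\lambda>0$, the data $(T,c,\beta,g)$ with cost
$\lambda^2F$ are equivalent to the data
\[
\big(\lambda T,\ c/\lambda,\ \lambda^{-2}\beta(\cdot/\lambda),\
\lambda^{-1}g(\cdot/\lambda)\big)
\]
with cost $F$: all times are multiplied by $\lambda$, and all tour costs by $1/\lambda$.
Also, $F$ and $\lambda^2F$ have the same stampedes. So we may assume
$|F^w|\le\vartheta/32$ on $\Delta_K$.

\medskip
\noindent(3) \emph{Flows and tolls.} Let $\eps>0$ be small. Each group arrives with a
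Lipschitz flow supported in $[t,t+\eps]$, with $t$ as in the table. Let $\omega$ be the
even $C^{1,1}$ function equal to $1-2y^2$ on $[0,\frac12]$, to $2(1-y)^2$ on
$[\frac12,1]$, and to $0$ for $y\ge1$. Put $\omega_z(s)=\omega((s-z)/\eps)$ and
\[
U^{\mathbf 1}=0,\qquad U^{\mathbf 0}=-196\,\omega_5,\qquad
U^{m_j}=\sum_{z\in\mathcal T_1}(a_j(z)-100)\,\omega_z
-\sum_{z\in\{2,7\}}(b_j(z)-100)\,\omega_z .
\]
Let $\zeta$ be Lipschitz with values in $[0,1]$, equal to $1$ on $[5-\eps,5+\eps]$ and
supported in $[5-2\eps,5+2\eps]$. Define the Lipschitz tolls
\[
\beta^w=-(U^w)'+\Big(\frac{w_1+w_2}4-F^w(x)\Big)\zeta .
\]
Whatever $\rho$ is, the tour $(j,s,\sigma)$ costs $\kappa+X_j(s)+Y_j(\sigma)+c_S$, up to
an error at most $\vartheta/4+O(\eps)\le\vartheta/3$. Here $X_j=U^{m_j}$ and
$Y_j=U^{\mathbf 0}-U^{m_j}$. Within $\eps$ of $z\in\mathcal T_1$ we have
$X_j=(a_j(z)-100)\omega_z$, and elsewhere $X_j\ge0$. Within $\eps$ of
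$z\in\mathcal T_2$ we have $Y_j=(b_j(z)-100)\omega_z$, and elsewhere $Y_j\ge0$. In
particular $X_j,Y_j\ge-102$.

\medskip
\noindent(4) \emph{Tourists follow the table.} The best listed tour costs less than
$-192$, while a tour with at most one visit costs at least $-103$. So an optimal tour
makes two visits, and comparison with the best listed tour gives
$\kappa+X_j(s)+Y_j(\sigma)\le-192$. Therefore
\[
\kappa\le12,\qquad X_j(s)\le-90,\qquad Y_j(\sigma)\le-90 .
\]
Since $90/102>1/2$, the times $s$ and $\sigma$ lie within $\eps/2$ of points
$z\in\mathcal T_1$ and $z'\in\mathcal T_2$. The bound on $\kappa$ keeps the durations of
the two walks away from zero. So rounding $s,\sigma$ to $z,z'$, and the arrival time to
its value in the table, preserves their order and changes $\kappa$ by $O(\eps)$.
Moreover $X_j(s)\ge a_j(z)-100$ and $Y_j(\sigma)\ge b_j(z')-100$. Hence $(j,z,z')$ is
optimal in the finite problem up to $2\vartheta/3+O(\eps)<\vartheta$, and so it is a
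listed choice.

It follows that every equilibrium has $\rho(5-\eps)=x$. During $I=[5-\eps,5+\eps]$ there
are no arrivals, and $\mu_e(I)=q_e$ for all $e$.

\medskip
\noindent(5) \emph{The contradiction.} Suppose that $\rho$ is continuous. Let
$e=(w,w')$, and let $\tau\in I$ be in the support of $\mu_e$, so that
$|\tau-5|\le\eps/2$. Up to $O(\eps)$, the middle term in Lemma~\ref{lem:tours}(i) is
$\frac12-\frac14$ for a first visit and $\frac14-0$ for a second visit. On $I$ we have
$U^{w'}-U^w=-R_e\omega_5$ with $R_e\in\{96,100\}$, and so
\[
\beta^w(\tau)-\beta^{w'}(\tau)=4R_e\frac{\tau-5}{\eps^2}+\frac14-D_e(x).
\]
Lemma~\ref{lem:tours}(i) thus reads
\[
D_e(\rho(\tau))-D_e(x)=-4R_e\frac{\tau-5}{\eps^2}+O(\eps).
\]
At the earliest such time $\tau_-$ we have $\rho(\tau_-)=x$, so
$(\tau_--5)/\eps^2=O(\eps)$. At the latest such time $\tau_+\ge\tau_-$ we have
$\rho(\tau_+)=x+Aq$. Hence $D_e(x+Aq)-D_e(x)\le O(\eps)$ for some $e$ with $q_e>0$. For
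small $\eps$ this is impossible, because $(x,q)$ is a stampede. \qed

\end{document}
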